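# Finite Steps Shrink the Initialization: Implicit Bias of (Stochastic) Gradient Descent for Rank-1 Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu and Zhu showed that gradient flow on a balanced rank-1 linear network selects the interpolator minimizing an explicit potential. We extend their theorem to gradient descent (GD) and mini-batch stochastic gradient descent (SGD) with finite step size. The extension covers every depth and an open set of initializations that includes the nondegenerate balanced ones. The iterates converge, and their limit minimizes the gradient flow potential with its initialization term multiplied by a factor $\kappa\in(0,1)$. The limit is therefore strictly closer to the minimum-norm solution than the gradient flow limit. We compute this gain exactly to first order in the step size and show that smaller batches increase it. Finally, on large, nearly orthogonal datasets, we prove that SGD converges with high probability for *every* fixed step size, and we identify its limit. There SGD can remove almost all dependence on the initialization, while GD with the same step size asymptotically removes none.

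## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. To study this *implicit bias*, Lyu and Zhu [1] introduced the depth-$L$ rank-1 linear network

$$f(x;u,v)=v_L^TW_{L-1}\cdots W_1x=\theta^Tx,\qquad W_k=u_kv_k^T. \tag{1}$$

Their main theorem concerns gradient flow (GF) from a balanced initialization. If GF converges to a solution of $X\theta=y$, then that solution minimizes

$$\frac{1}{\Omega_L}\|\theta\|^{\Omega_L}-\frac{\theta^T\theta(0)}{\|\theta(0)\|^{\lambda_L}},\qquad \Omega_L=\frac{2L}{2L-1},\quad \lambda_L=\frac{2L-2}{2L-1}, \tag{2}$$

among all solutions. They also observed numerically that SGD weakens the initialization term, and gave a qualitative explanation using a diffusion model with $L\to\infty$.

This leaves a basic question: *which interpolator do the discrete algorithms select, and how much of the initialization do they forget?*

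**Our contributions.**

- For GD and SGD with finite step size, we prove convergence to the constrained minimizer of (2) with the linear term multiplied by some $\kappa\in(0,1)$ (Theorem 1). The result holds along individual batch sequences and extends to unbalanced initializations. Its condition on the initialization is sharp up to the equality case (Proposition 1).
- We compute the shrinkage to first order in the step size (Theorem 2). At every depth $L\ge2$, with probability tending to one, SGD ends closer to the minimum-norm solution than GD, and GD ends closer than GF.
- For nearly orthogonal data we allow any fixed step size $\eta$ and batch size $b$ (Theorem 3). From a balanced initialization nearly orthogonal to the data, GF and GD end at distance more than $\|\theta(0)\|$ from the minimum-norm solution. SGD ends at distance less than $\sqrt{2b/\eta}\,\|\theta(0)\|^{1/(2L-1)}$.

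The main tool is a family of Lyapunov functions for the discrete iteration. It gives a descent inequality for each individual batch, up to the stability threshold of the first layer.

**Organization.** Section 2 gives the setup. Section 3 states the finite-step theorem, and Section 4 quantifies the effect of SGD. Section 5 concludes. Proofs are in the Appendix.

### Related Works

Azulay et al. [2] derived GF potentials for two-layer networks by time warping. Kunin et al. [3] extended them to a single neuron with arbitrary imbalance and to certain deep networks. Vega et al. [4] proved convergence of such flows and expressed the two-layer limit as the minimum-norm solution plus a multiple of the initial null-space component. These results are in continuous time. The GF part of Theorem 1 is a direct extension of them and of [1]; our contribution is the discrete part.

Shrinkage of an effective initialization was found for *diagonal* networks by Pesme et al. [5] and extended to finite steps by Even et al. [6]. These works are the model for Theorem 1, and [1] suggests seeking such an extension. A related null-space shrinkage occurs under weight normalization [7].

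The balancedness laws [8, 9] are known to be broken by finite steps and noise [10, 11]. Beneventano and Woodworth [12] analyzed this for two-layer GD with scalar input, where the interpolating predictor is unique. Separations between SGD and GD for two-layer linear networks appear in [13, 14]. They use injected label noise, whereas our only noise comes from sampling and vanishes at interpolation.

Theorem 3 uses the method of high-dimensional ODE limits [15, 16], followed by a separate argument for infinite time. It is related to the catapult mechanism [17] and to the selection of minima by linear stability [18].

## 2 Preliminaries and Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm. A superscript $+$ denotes the value after one step.

**Over-parameterized regression.** The nonzero matrix $X\in\mathbb R^{n\times d}$, $n<d$, has rows $x_i^T$, and $X\theta=y$ is solvable. Let $\theta^*$ be its minimum-norm solution and $P$ the orthogonal projector onto the row space of $X$. The loss is $\mathcal L=\|X\theta-y\|^2/(2n)$, half of that in [1].

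**GD and SGD.** Each step updates all network parameters with step size $\eta>0$, using the average loss over a subset $B$ of $b$ samples. GD is the case $b=n$. Put

$$r_i=\langle x_i,\theta\rangle-y_i,\qquad g=\frac1b\sum_{i\in B}r_ix_i,\qquad \beta=\max_{|B|=b}\Big\|\frac1b\sum_{i\in B}x_ix_i^T\Big\|.$$

A batch sequence is *covering* if, for some $T$, infinitely many windows of $T$ consecutive steps use every sample. This includes GD, cyclic SGD and reshuffling. *Random batches* are independent and uniformly distributed; they are covering almost surely.

**Rank-1 deep linear networks.** Let $L\ge2$. As in [1], an initialization of (1) is *balanced* if $v_{k+1}=\pm u_k$ and $\|u_k\|=\|v_1\|$ for all $k$. A standard scalar-output network $W_L\cdots W_1$ is balanced if $W_{k+1}^TW_{k+1}=W_kW_k^T$ for all $k$. Both architectures reduce to the model

$$\theta=\xi v,\qquad \xi=a_1\cdots a_m,\qquad a_j\in\mathbb R,\quad v\in\mathbb R^d. \tag{3}$$

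**Lemma 1.** *From any initialization, GF, GD and SGD on (1) are equivalent to the same algorithms on (3), with $m=2L-2$, $v=v_1$, and initial scalars*

$$\tfrac12\big(\|u_k+v_{k+1}\|\pm\|u_k-v_{k+1}\|\big),\qquad 1\le k<L.$$

*A balanced standard network reduces to (3) with $m=L-1$. In both balanced cases, $|a_j(0)|=\|v(0)\|$ for all $j$.*

Relabeling the scalars commutes with training, as does changing the signs of one scalar and of $v$ together. We may therefore assume $0\le a_1(0)\le a_j(0)$, and we write $a=a_1$.

Set $w=Pv$ and $v_\perp=v-w$. Training never changes $v_\perp$. We assume $v_\perp\ne0$, since otherwise every interpolating limit equals $\theta^*$. While the scalars are nonzero, the updates are

$$w^+=w-\eta\xi g,\qquad a_j^+=a_j-\frac{h}{a_j},\qquad h=\eta\langle g,\theta\rangle. \tag{4}$$

GF conserves $D_j=a_j^2-\|w\|^2$, whereas (4) gives

$$D_j^+=D_j-\eta^2\xi^2\Big(\|g\|^2-\frac{\langle g,w\rangle^2}{a_j^2}\Big). \tag{5}$$

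At an interpolating state with positive scalars we have $\xi w=\theta^*$, so

$$\theta=\theta^*+\xi v_\perp,\qquad \xi^2=\prod_{j=1}^m\Big(\frac{\|\theta^*\|^2}{\xi^2}+D_j\Big), \tag{6}$$

with all factors positive. Given the $D_j$, at most one such $\xi>0$ exists, because the product is nonincreasing in $\xi$.

**Definition 1 (Admissible initialization).** *An initialization is admissible if $a(0)>\|Pv(0)\|$.*

This is an open condition. Every balanced initialization with $v_\perp\neq0$ satisfies it.

## 3 Implicit Bias with Finite Step Size for Rank-1 and Standard Nets

### 3.1 The potential of GD and SGD

Consider the map

$$z\mapsto z\prod_j\big(z^2+a_j(0)^2-\|v(0)\|^2\big)^{1/2}$$

on the half-line of $z\ge0$ where all radicands are nonnegative. It is an increasing bijection onto $[0,\infty)$. Let $R$ be its inverse and define the strictly convex functions

$$\Phi(\theta)=\int_0^{\|\theta\|}R(z)\,dz,\qquad V_\kappa(\theta)=\Phi(\theta)-\kappa\langle\nabla\Phi(\theta(0)),\theta\rangle. \tag{7}$$

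The step size bound involves

$$N=\max\Big\{\max_ja_j(0),\ \|\theta^*\|^{\frac1{m+1}}\Big\},\qquad \sigma^2=1-\frac{\|w(0)\|^2}{a(0)^2},\qquad \vartheta=\max\Big\{\frac{a(0)}N,\ \nu^{3/2}\Big\}.$$

Here $\nu^2$ is the smallest nonzero value of $\sum_{i\in B}y_i^2/(b\beta N^{2m+2})$ over batches, and $\nu=1$ if $y=0$. For an admissible initialization, $\sigma,\nu,\vartheta\in(0,1]$.

**Theorem 1 (Implicit bias of GF, GD and SGD).** *Suppose the initialization is admissible and $X\theta(0)\ne y$.*

*(i) GF converges to the minimizer of $V_1$ subject to $X\theta=y$. This point is $\theta^*+\xi_{\rm GF}v_\perp$ with $\xi_{\rm GF}>0$.*

*(ii) There is $c_m>0$, depending only on $m$, with the following property. If*

$$\eta\le\frac{c_m\,\sigma^2\vartheta}{\beta N^{2m}}, \tag{8}$$

*then the iterates converge for every covering batch sequence, and*

$$\theta(\infty)=\operatorname*{arg\,min}_{X\theta=y}V_\kappa(\theta)=\theta^*+\xi_\infty v_\perp,\qquad 0<\kappa<1,\quad 0<\xi_\infty<\xi_{\rm GF}. \tag{9}$$

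Thus the limit lies strictly between the minimum-norm solution and the GF solution. For balanced initializations $R(z)=z^{1/(m+1)}$, which gives finite-step versions of Theorems 1 and 2 of [1].

**Corollary 1.1.** *For a balanced rank-1 network, the potential in Theorem 1 is*

$$V_\kappa(\theta)=\frac1{\Omega_L}\|\theta\|^{\Omega_L}-\kappa\,\frac{\theta^T\theta(0)}{\|\theta(0)\|^{\lambda_L}}.$$

*Hence GD and SGD return exactly the GF solution for the smaller balanced initialization $\kappa^{2L-1}\theta(0)$. The same holds for balanced standard networks, with $\Omega_L$, $\lambda_L$, $2L-1$ replaced by $(L+1)/L$, $(L-1)/L$, $L$.*

**Effects of depth.** For $L=1$, every interpolating limit equals $\theta^*+(I-P)\theta(0)$, whatever the step size. The shrinkage appears as soon as $L\ge2$.

**Effects of initialization.** Scaling all initial parameters toward zero leaves $\sigma$ unchanged and keeps $\nu$ bounded below. So the threshold (8) does not vanish with the initialization scale.

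### 3.2 Sharpness of admissibility

**Proposition 1.** *Fix a projector $P$ and an initialization with $0<a(0)<\|Pv(0)\|$. There is a matrix $X$ with row-space projector $P$ such that, for every sufficiently small $\eta$, some labels make GD and GF converge to interpolators with $\xi_\infty>\xi_{\rm GF}>0$.*

When the inequality in Definition 1 is reversed, finite steps can therefore amplify the initialization.

## 4 Implicit Bias of SGD: The Size of the Shrinkage

### 4.1 Small step sizes

Let $a_j(\tau),w(\tau),\xi(\tau),r_i(\tau)$ denote the GF trajectory, and let $\bar g=\frac1n\sum_ir_ix_i$. Define the quadratic form

$$Q_\tau(z)=\frac{\sum_ja_j(\infty)^{-2}\big(\|z\|^2-\langle z,w(\tau)\rangle^2/a_j(\tau)^2\big)}{2\big(1+\|w(\infty)\|^2\sum_ja_j(\infty)^{-2}\big)}$$

and the deterministic constants

$$J_0=\int_0^\infty\xi^2Q_\tau(\bar g)\,d\tau,\qquad J_1=\int_0^\infty\frac{\xi^2}n\sum_{i=1}^nQ_\tau(r_ix_i-\bar g)\,d\tau.$$

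**Theorem 2 (First-order bias).** *In the setting of Theorem 1, suppose $\operatorname{rank}X=n\ge2$. Then $0<J_0,J_1<\infty$. With random batches, as $\eta\to0$,*

$$\frac1\eta\Big(1-\frac{\xi_\infty}{\xi_{\rm GF}}\Big)\longrightarrow J_0+\frac{n-b}{b(n-1)}J_1\quad\text{in probability}. \tag{10}$$

*In particular, for $b<n$, with probability tending to one the three limits satisfy*

$$\|\theta_{\rm SGD}-\theta^*\|<\|\theta_{\rm GD}-\theta^*\|<\|\theta_{\rm GF}-\theta^*\|.$$

The term $J_0$ comes from discretization and $J_1$ from sampling.

### 4.2 Arbitrary step sizes

Now fix $m,b,\eta$ and put $\gamma=\eta/b$. Consider a sequence of problems with $n\to\infty$ and

$$\begin{gathered}\|XX^T-I\|\to0,\qquad \|y\|\to1,\qquad \|y\|_\infty\to0,\qquad \|Xv(0)\|_\infty\to0,\\ \langle Xv(0),y\rangle\to0,\qquad \|Xv(0)\|^2\to\rho_0,\qquad a_j(0)\to\alpha_j>\sqrt{\rho_0}.\end{gathered} \tag{11}$$

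For example, take independent $x_i\sim\mathcal N(0,I/d)$ with $d/n\to\infty$, labels $\pm n^{-1/2}$, and a balanced initialization of fixed scale independent of $X$. Then (11) holds almost surely with $\rho_0=0$.

We will show that the scalars, $s=\langle w,\theta^*\rangle$ and $\rho=\|w\|^2$ follow the ODE

$$\dot a_j=-\frac{\xi\chi}{a_j},\qquad \dot s=\xi(1-\xi s),\qquad \dot\rho=-2\xi\chi+\gamma\xi^2E, \tag{12}$$

where $\chi=\xi\rho-s$ and $E=\xi^2\rho-2\xi s+1$. The initial values are $a_j=\alpha_j$, $s=0$, $\rho=\rho_0$. Let $\Xi(0)$ be the positive root of $\xi^2=\prod_j(\xi^{-2}+\alpha_j^2-\rho_0)$.

**Theorem 3 (Implicit bias of SGD at every step size).** *For every $\gamma>0$, the solution of (12) is global, and $\xi$ tends to a limit satisfying*

$$0<\Xi(\gamma)<\min\big\{\Xi(0),\sqrt{2/\gamma}\big\}.$$

*Under (11), with probability tending to one, SGD with random batches converges and satisfies (9). Moreover, $\xi_\infty\to\Xi(\gamma)$ in probability. For GF, and for GD with the same $\eta$, the final coefficient tends to $\Xi(0)$.*

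Linear stability [18] suggests the constraint $\gamma\xi^2\le2$. Theorem 3 shows that SGD reaches a solution satisfying it even when $\gamma\xi(0)^2$ is far above $2$, and it determines which solution.

**Corollary 3.1.** *Assume (11) with $\rho_0=0$ for a balanced rank-1 network with $\|\theta(0)\|=A$. Then, with probability tending to one,*

$$\|\theta_{\rm GF}-\theta^*\|>A,\qquad \|\theta_{\rm GD}-\theta^*\|>A,\qquad \|\theta_{\rm SGD}-\theta^*\|<\sqrt{\frac{2b}\eta}\,A^{\frac1{2L-1}}.$$

Indeed, $\|v_\perp\|\to\alpha_1=A^{1/(2L-1)}$ and $\Xi(0)>\alpha_1^m$.

**Comparison with stochastic gradient flow.** The proof of Theorem 3 in [1] uses the assertion, in Appendix D.2 there, that the diffusion preserves balancedness. However, at a balanced point Itô's formula gives, in the normalization of [1],

$$d\big(\|v_1\|^2-\|u_k\|^2\big)=\frac{4\eta\mathcal L\xi^2}{nb}\operatorname{tr}\Big(\Big(I-\frac{\theta\theta^T}{\|\theta\|^2}\Big)X^TX\Big)dt.$$

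This is positive when $\mathcal L>0$ and $\operatorname{rank}X\ge2$. If balancedness were preserved, (6) would force the GF solution. We therefore do not use that theorem. Our results confirm the effect reported in [1] and identify the loss of balancedness as its cause.

## 5 Discussion & Conclusion

For rank-1 networks and balanced standard networks, the GF potential survives discretization and sampling. Only the weight of the initialization changes, and from admissible initializations it decreases. The decrease is of order $\eta$ for small steps and can be almost complete for large-step SGD.

**Limitation.** The constant $c_m$ is not optimized, and at finite $n$ and $\eta$ the factor $\kappa$ depends on the batch sequence. Theorem 3 requires nearly orthogonal data and takes $n\to\infty$ with $\eta$ fixed. We do not treat standard networks with general full-rank initialization.

# Appendix

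**Organization of Appendix.** Appendix A proves the results of Sections 2 and 3. Appendix B proves those of Section 4.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

A step replaces $(u_k,v_{k+1})$ by $(u_k-cv_{k+1},\,v_{k+1}-cu_k)$, where

$$c=\eta\langle g,v_1\rangle\prod_{l\ne k}\langle u_l,v_{l+1}\rangle.$$

So $(u_k+v_{k+1})/2$ is multiplied by $1-c$, and $(u_k-v_{k+1})/2$ by $1+c$. Let $p,q$ be their signed coordinates along their initial directions, with a zero vector having coordinate zero. Then

$$\langle u_k,v_{k+1}\rangle=(p+q)(p-q),\qquad (p\pm q)^+=(p\pm q)-c(p\mp q).$$

This is the gradient step for the two scalars $p\pm q$ in (3). The same computation applies to GF.

For a balanced standard network, downward induction from the row vector $W_L$ gives $W_k=a\,e_ke_{k-1}^T$ for $k\ge2$ and $W_1=e_1v^T$. Here the $e_k$ are unit vectors, $e_L=1$ and $a=\|v\|$. Each gradient in $W_k$, $k\ge2$, is a multiple of $e_ke_{k-1}^T$, and the gradient in $W_1$ is $\xi e_1g^T$. Training therefore stays in an isometric copy of (3). ∎

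### A.2 A family of Lyapunov functions

For the current batch put $f_i=\langle x_i,\theta\rangle$, $\ell=\frac1b\sum_{i\in B}r_i^2$ and $\varphi=\frac1b\sum_{i\in B}f_i^2$. Then

$$\langle g,\theta-\theta^*\rangle=\ell,\qquad \|g\|^2\le\beta\ell,\qquad h^2\le\eta^2\ell\varphi,\qquad \varphi\le\beta\xi^2\|w\|^2.$$

At a state with $0<a\le a_j$, let $\Delta_j=a_j^2-a^2$ and $\psi(z)=\prod_j(z^2+\Delta_j)^{1/2}$. The function $\psi$ is strictly increasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi(a)=\xi$. For $\mu\ge0$ define

$$H_\mu=\int_0^az\psi(z)\,dz-\langle w,\theta^*\rangle-\frac\mu2D_1. \tag{13}$$

For $\mu>0$, completing the square gives

$$H_\mu=\int_0^az(\psi(z)-\mu)\,dz+\frac\mu2\Big\|w-\frac{\theta^*}\mu\Big\|^2-\frac{\|\theta^*\|^2}{2\mu}. \tag{14}$$

For fixed $\Delta_j$, its unique minimizer is the interpolating state with $\xi=\mu$.

**Lemma 2.** *If $0<a\le a_j$ and $|h|\le a^2/(2m)$, then $0<a^+\le a_j^+$, $\ 0\le\Delta_j-\Delta_j^+\le h^2/a^2$, and*

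$$H_\mu^+-H_\mu\le-\eta\xi\ell\Big(1-\frac{(m+1)\eta\varphi}{a^2}-\frac{\mu\eta\beta\xi}2\Big). \tag{15}$$

*Proof.* By (4), all scalars remain positive and

$$\Delta_j^+=\Delta_j\Big(1-\frac{h^2}{a^2a_j^2}\Big).$$

This gives the first two claims. It also gives $\psi^+\le\psi$, so we may bound the new integral in (13) using the old $\psi$.

Between $a$ and $a^+$ we have $\psi(z)\le(1+\frac1{2m})^m\xi\le2\xi$ and $(z\psi)'\le(m+1)\psi$. By Taylor's theorem, the integral increases by at most

$$-\xi h+(m+1)\xi h^2/a^2.$$

The second term of (13) changes by exactly $\eta\xi\langle g,\theta^*\rangle$, which combines with $-\xi h$ to give $-\eta\xi\ell$. By (5), the last term increases by at most $\mu\eta^2\xi^2\beta\ell/2$. Using $h^2\le\eta^2\ell\varphi$ gives (15). ∎

**Lemma 3.** *Suppose the batches are covering. Suppose also that, from some time on, the state stays in a compact subset of $\{0<a\le a_j\}$, $\sum_t\ell(t)<\infty$, and one $H_\mu$ is nonincreasing. Then the state converges and its limit interpolates.*

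*Proof.* Since $\|g\|^2\le\beta\ell$, the steps tend to zero and the increments (5) are absolutely summable. Thus all $D_j$, and all $\Delta_j=D_j-D_1$, converge. One $H_\mu$ converges by monotonicity, so by (13) all of them converge.

Along the covering windows, $\ell\to0$ and the total displacement within a window tends to zero. Hence some accumulation point interpolates. Call its coefficient $\bar\xi$. Every accumulation point has the same $\Delta_j$ and the same value of $H_{\bar\xi}$. By (14), only the interpolating one has that value. ∎

### A.3 Proof of Theorem 1

The substitution $(a_j,v,y,\eta)\mapsto(a_j/N,\,v/N,\,y/N^{m+1},\,\eta N^{2m})$ preserves (4), so assume $N=1$. Write $\alpha=a(0)$. Then $a_j(0)\le1$, $\|\theta^*\|\le1$, $\|w(0)\|<\alpha$ and $D_1(0)=\sigma^2\alpha^2$. In particular,

$$H_1(0)\le H_0(0)\le3\alpha/2.$$

In this subsection, $C$ denotes constants depending only on $m$.

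Steps 1 and 2 prove by induction that

$$0<a\le a_j\le4,\qquad \|w\|\le4,\qquad 2a^2\ge\|w\|^2+\sigma^2\alpha^2. \tag{16}$$

This holds initially. Assume that it holds at all times $k\le t$.

**Step 1: boundedness.** At these times $\xi\le Ca$, $\|w\|\le\sqrt2a$ and $\|g\|\le\beta\|\xi w-\theta^*\|\le C\beta$. Hence each of

$$|h|/a^2,\qquad \eta\varphi/a^2,\qquad \eta\beta\xi,\qquad \eta\xi\|g\|/a$$

is at most $C\eta\beta\le Cc_m$. For small $c_m$, Lemma 2 applies and gives

$$H_\mu^+-H_\mu\le-\tfrac12\eta\xi\ell,\qquad \mu\in\{0,1\}. \tag{17}$$

Since $\psi(z)\ge z^m$, at time $t+1$ we obtain

$$\Big(\frac{a^{m+2}}{m+2}-\frac{a^2}2\Big)+\Big(\frac{\|w\|^2}2-\|w\|\Big)\le H_1\le\frac32.$$

Each bracket is at least $-1/2$, so each is at most $2$. This gives $a<3$ and $\|w\|<4$. Also $a_j^2\le a^2+\Delta_j(0)\le10$.

**Step 2: the scalars do not collapse.** Put

$$S=\sum_{k\le t}\eta\xi(k)\ell(k),\qquad M^2=\|w(t+1)\|^2+\sigma^2\alpha^2.$$

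Summing (17) with $\mu=0$ and using $H_0\ge-\|w\|$ gives $S\le3\alpha+2\|w(t+1)\|$. Thus $S\le11$ and $\alpha+S\le6M/\sigma$. We claim that

$$\max_{k\le t}a(k)\le C(\alpha+S)/\vartheta. \tag{18}$$

If $\vartheta=\alpha$, this follows from $a\le4$.

Suppose instead that $\vartheta=\nu^{3/2}$, and consider a step with $\xi\|w\|\le\nu/2$. If all labels in the batch vanish, then $h=\eta\varphi\ge0$ and $a^+\le a$. Otherwise the triangle inequality gives $\sqrt\ell\ge\nu\sqrt\beta-\sqrt\varphi\ge\nu\sqrt\beta/2$, so

$$a^+-a\le\sqrt2\,\eta\xi\sqrt{\beta\ell}\le3\eta\xi\ell/\nu.$$

Therefore $a(k)\le3(\alpha+S)/\nu$ for all $k\le t$ up to and including the first time at which $\xi\|w\|>\nu/2$. If that time does not occur by $t$, (18) follows. If it does, then $\nu\le Ca^2$ at that time, so $\alpha+S\ge\nu^{3/2}/C$. Now (18) follows from $a\le4$.

By (5), (18) and $\xi\le Ca$,

$$D_1(0)-D_1(t+1)\le\eta\beta S\max_{k\le t}\xi(k)\le\frac{C\eta\beta}{\sigma^2\vartheta}M^2\le\frac{M^2}2$$

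for small $c_m$. Hence

$$a(t+1)^2=M^2-\big(D_1(0)-D_1(t+1)\big)\ge M^2/2,$$

which completes the induction.

**Step 3: convergence and strict shrinkage.** By (16), $\xi\ge(\sigma\alpha/\sqrt2)^m$ at all times. Together with $S\le11$, this gives $\sum_t\ell(t)<\infty$. Lemma 3 yields convergence to an interpolator with $\xi_\infty>0$.

Under GF the $D_j$ are constant, so $a\ge\sigma\alpha$. Also $\dot H_1=-2\xi\mathcal L\le0$, so the state is bounded by (14). Finally, $\dot{\mathcal L}\le-\xi^2\|\nabla_\theta\mathcal L\|^2\le-c\mathcal L$ for some problem-dependent $c>0$. The velocity therefore decays exponentially, and GF converges to an interpolator with $\xi_{\rm GF}>0$.

For the discrete iteration, (5) and Cauchy–Schwarz give

$$D_j^+\le\Big(1-\frac{\eta^2\xi^2\|g\|^2}{a_j^2}\Big)D_j.$$

By Step 1 the factor lies in $[0,1]$. So $\max\{D_j,0\}$ never increases, and it strictly decreases at the first step with $g\ne0$. Such a step exists because $X\theta(0)\ne y$. Thus $D_j(\infty)<D_j(0)$ for every $j$.

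If $\xi_\infty\ge\xi_{\rm GF}$, each positive factor in (6) would be strictly smaller than its GF counterpart. That would give $\xi_\infty^2<\xi_{\rm GF}^2$, a contradiction. Hence $\xi_\infty<\xi_{\rm GF}$.

We record a bound for later use. Since $\|w\|^2\le2a^2$, (5) gives $|D_j^+-D_j|\le\eta^2\xi^2\beta\ell$. By (16) and (17),

$$|D_j(t)-D_j(\infty)|\le C\eta\beta\,\big(H_0(t)-H_0(\infty)\big)\le C\eta\beta. \tag{19}$$

**Step 4: the potential.** For $\xi>0$ put $\theta_\xi=\theta^*+\xi v_\perp$. Since $\nabla\Phi(\theta)=R(\|\theta\|)\theta/\|\theta\|$,

$$(I-P)\nabla\Phi(\theta_\xi)=k(\xi)v_\perp,\qquad k(\xi)=\frac{\xi R(\|\theta_\xi\|)}{\|\theta_\xi\|}=\frac1{\|v_\perp\|^2}\frac d{d\xi}\Phi(\theta_\xi).$$

The function $k$ is positive, and it is strictly increasing by strict convexity.

Along GF, each $a_j^2-\|v\|^2$ is conserved. By the definition of $R$, this means $R(\|\theta\|)=\|v\|$, and so $\nabla\Phi(\theta)=v$. Thus $(I-P)\nabla\Phi(\theta(0))=v_\perp$ and $k(\xi_{\rm GF})=1$.

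It follows that $\nabla V_{k(\xi)}(\theta_\xi)$ lies in the row space of $X$. Hence $\theta_\xi$ is the unique minimizer of $V_{k(\xi)}$ subject to $X\theta=y$. Taking $\xi=\xi_{\rm GF}$ proves (i). Taking $\xi=\xi_\infty$ proves (ii) with $\kappa=k(\xi_\infty)\in(0,1)$. ∎

### A.4 Proof of Proposition 1

Choose $X$ with $X^TX/n=P$. Let $e=w(0)/\|w(0)\|$ and choose labels with $\theta^*=\varepsilon e$. Under GD and GF we then have $w=a_0e$ for a scalar $a_0$. With $p=a_0a_1\cdots a_m$, GD becomes

$$a_j^+=a_j-h/a_j\quad(0\le j\le m),\qquad h=\eta p(p-\varepsilon).$$

Assume $\eta\sum_{j=0}^mp(0)^2/a_j(0)^2<1$ and $0<\varepsilon\le p(0)/2$. Inductively, all $a_j$ are positive and nonincreasing, and $p\ge\varepsilon$. Indeed, each $p/a_j$ is then nonincreasing, so $0\le h/a_j^2<1$ and

$$p^+=p\prod_j\Big(1-\frac h{a_j^2}\Big)\ge p-\eta(p-\varepsilon)\sum_j\frac{p^2}{a_j^2}\ge\varepsilon.$$

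The iterates converge by monotonicity, so $h\to0$ and $p\to\varepsilon$. Likewise $p\downarrow\varepsilon$ under GF.

Each GD step multiplies $a_j^2-a_1^2$ by $1-h^2/(a_j^2a_1^2)\in(0,1]$. So $a_1$ remains the smallest scalar, and $a_1(\infty)\le\varepsilon^{1/(m+1)}$.

Put $\delta=a_0(0)^2-a_1(0)^2>0$. The first step lowers this difference by at least $c\eta^2$, with $c>0$ independent of $\varepsilon$. For small $\varepsilon$, GD therefore has

$$a_0(\infty)^2\le\delta-c\eta^2+\varepsilon^{2/(m+1)}<\delta.$$

GF conserves the difference, so it has $a_0(\infty)^2>\delta$. In both cases the final coefficient is $\varepsilon/a_0(\infty)$, which proves the claim. ∎

## B Proofs for Section 4

### B.1 Approximation by an ODE

We use the following standard fact. Here $\mathbb E_t$ is the conditional expectation given the past.

**Lemma 4.** *Let $\bar z$ solve $\dot z=G(z)$ on $[0,T]$, with $G$ smooth near its path. Consider adapted sequences $z_t$, stopping times $t_*$ and parameters $\delta,\epsilon\to0$, with $z_0\to\bar z(0)$. Suppose that for a fixed $r>0$, whenever $t<t_*$ and $\|z_t-\bar z(t\delta)\|\le r$,*

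$$\|\mathbb E_t[z_{t+1}-z_t]-\delta G(z_t)\|\le\delta\epsilon,\qquad \mathbb E_t\|z_{t+1}-z_t\|^2\le\delta\epsilon.$$

*Then $\max_{t\le\min(t_*,T/\delta)}\|z_t-\bar z(t\delta)\|\to0$ in probability.*

*Proof.* Decrease $r$ so that $G$ is Lipschitz within distance $r$ of the path. Stop also when the error first exceeds $r$. The stopped martingale part has second moment at most $T\epsilon$, so its maximal norm $M$ tends to zero in probability by Doob's inequality. Discrete Gronwall bounds the error, up to and including the stopping time, by

$$C\big(\|z_0-\bar z(0)\|+\delta+\epsilon+M\big).$$

This tends to zero in probability. In particular, the additional stopping has vanishing probability. ∎

### B.2 Proof of Theorem 2

Let $\Gamma_j(t)=(D_j(0)-D_j(t))/\eta$. By (4) and (5), the increments of $(a_1,\dots,a_m,w,\Gamma_1,\dots,\Gamma_m)$ are $\eta$ times smooth functions of the state, one for each batch. Lemma 4 with $\delta=\eta$ shows that the state at time $\lfloor T/\eta\rfloor$ tends to the GF state at time $T$, and

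$$\Gamma_j(\lfloor T/\eta\rfloor)\to\int_0^T\xi^2\,\mathbb E_B\Big[\|g\|^2-\frac{\langle g,w\rangle^2}{a_j^2}\Big]d\tau \tag{20}$$

in probability. The integrand is evaluated along GF and decays exponentially.

By (19), $D_j(\infty)=D_j(0)+O(\eta)$. Apply the implicit function theorem to (6), whose solution with positive factors is unique. It shows that the final discrete state tends to the final GF state, and that

$$\log\frac{\xi_\infty}{\xi_{\rm GF}}=-\eta\,\frac{\sum_j\Gamma_j(\infty)\,a_j(\infty)^{-2}}{2\big(1+\|w(\infty)\|^2\sum_ja_j(\infty)^{-2}\big)}+O(\eta^2). \tag{21}$$

Here $a_j(\infty)$ and $w(\infty)$ are the GF values.

By (19) again, $|\Gamma_j(\infty)-\Gamma_j(\lfloor T/\eta\rfloor)|$ is at most a constant times $H_0(\lfloor T/\eta\rfloor)-H_0(\infty)$. As $\eta\to0$, this difference tends in probability to its GF value, which vanishes as $T\to\infty$. So (20) also holds with $T=\infty$.

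For a uniform subset of size $b$ and any quadratic form $Q$,

$$\mathbb E_BQ(g)=Q(\bar g)+\frac{n-b}{b(n-1)}\cdot\frac1n\sum_iQ(r_ix_i-\bar g).$$

Substituting (20) with $T=\infty$ into (21) now gives (10).

Along GF we have $a_j>\|w\|$, so $Q_\tau$ is positive definite. The $x_i$ are linearly independent and the initial residual is nonzero. Hence, at $\tau=0$, $\bar g\neq0$ and the $n\ge2$ vectors $r_ix_i$ are not all equal. This gives $J_0,J_1>0$. Both are finite by exponential decay. ∎

### B.3 The limiting ODE

Work on the maximal interval on which the solution of (12) exists with positive scalars. The gaps $\Delta_j$ are constant, so $\xi=\psi(a)$ for a fixed $\psi$. Put

$$q=\rho-s^2,\qquad D=a^2-\rho,\qquad H_0=\int_0^az\psi(z)\,dz-s,\qquad \Lambda=\sum_ja_j^{-2}.$$

Then $E=(1-\xi s)^2+\xi^2q=\xi\chi+1-\xi s$. Differentiation gives

$$\dot H_0=-\xi E,\qquad \dot D=-\gamma\xi^2E,\qquad \frac d{d\tau}(a^2-s^2)=-2\xi^2q, \tag{22}$$

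$$\dot q=\xi^2(\gamma\xi^2-2)q+\gamma\xi^2(1-\xi s)^2, \tag{23}$$

$$\dot\xi=-\xi^2\Lambda\chi,\qquad \dot\chi=-\xi^2(1+\Lambda\rho)\chi+\xi(\gamma\xi^2-1)E. \tag{24}$$

Variation of constants in (12) and (23) shows that $s>0$ and $q>0$ for $\tau>0$.

**Upper bounds.** The scalar $a$ increases only when $\chi<0$. Since $\rho\ge s^2$, this requires $\xi s<1$. If $a^2\ge\alpha_1^2+1$, then $\xi\ge1$, and $s\ge1$ by (22). Hence $a^2\le\alpha_1^2+1$ throughout, and $\xi\le\xi_{\max}$ for some constant $\xi_{\max}$.

The first two identities in (22) then give

$$s^2\le\rho\le a^2-D(0)+\gamma\xi_{\max}\big(H_0(0)+s\big).$$

So $s$ is bounded, and $\rho\le\rho_{\max}$ for some constant $\rho_{\max}$.

**Lower bound.** Fix a small $\tau_0>0$. Since $\dot s\ge0$ whenever $s\le1/\xi_{\max}$, we have

$$s\ge s_{\min}:=\min\{s(\tau_0),1/\xi_{\max}\}\qquad\text{for }\tau\ge\tau_0.$$

Thereafter $\dot a>0$ whenever $\psi(a)<s_{\min}/\rho_{\max}$. So $a$ is bounded away from zero, and the solution is global.

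**Convergence.** By (22), $E$ is integrable and $D$ tends to a limit $D(\infty)<D(0)$. Since $\dot E$ is bounded, $E\to0$. Thus $q\to0$ and $\xi s\to1$, so every accumulation point satisfies

$$a^2-\psi(a)^{-2}=D(\infty).$$

The left side is strictly increasing in $a$, so the solution converges. The same equation with $D(0)$ on the right gives $\psi(a)=\Xi(0)$. Hence $0<\Xi(\gamma)<\Xi(0)$.

**Strict stability.** Suppose $\gamma\Xi(\gamma)^2\ge2$. Then there are $k_1,k_2>0$ such that, for all large $\tau$,

$$\xi^2(1+\Lambda\rho)\ge k_1,\qquad \xi(\gamma\xi^2-1)\ge k_2.$$

If $\chi\ge0$ at one such time, (24) keeps $\chi\ge0$ afterward. Then $\xi$ is nonincreasing, so $\gamma\xi^2\ge2$. By (23), $q$ is nondecreasing, which contradicts $q>0$ and $q\to0$.

Otherwise $\chi<0$ for all large $\tau$, and $\dot\chi\ge k_1|\chi|+k_2E$. This gives

$$k_2\int_\tau^\infty E\le|\chi(\tau)|=O(e^{-k_1\tau}).$$

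But (23) gives $\dot q\ge-\frac{k_1}2q$ for large $\tau$. So $E\ge\xi^2q\ge ce^{-k_1\tau/2}$ for some $c>0$, again a contradiction. Therefore $\gamma\Xi(\gamma)^2<2$. ∎

### B.4 Proof of Theorem 3

The assertions about the ODE were proved in B.3. For GF, (6) and (11) give $\xi_{\rm GF}\to\Xi(0)$. For GD, $\beta=\|XX^T\|/n\to0$, while $N,\sigma,\vartheta$ stay bounded above and away from zero. So (8) eventually holds, and (19) and (6) give the same limit.

We turn to SGD. Let $\varepsilon=\varepsilon_n>0$ tend to zero and bound all the errors in (11). Constants below do not depend on $n$. Write $Z=(a_1,\dots,a_m,s,\rho)$. For $p,p'$ in the row space,

$$\langle Xp,Xp'\rangle=\langle p,p'\rangle+O(\varepsilon\|p\|\|p'\|). \tag{25}$$

In particular, $\|\theta^*\|\to1$ and $Z(0)$ tends to the initial value of (12).

**Step 1: individual predictions.** Write $w=w(0)+X^T\zeta$ with $\zeta(0)=0$. Then

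$$Xw=\zeta+e,\qquad e=Xv(0)+(XX^T-I)\zeta.$$

Only the coordinates $i\in B$ of $\zeta$ change, according to

$$\zeta_i^+=(1-\gamma\xi^2)\zeta_i+\omega_i,\qquad \omega=\gamma\xi(y-\xi e). \tag{26}$$

While $Z$ lies in a fixed compact set with positive scalars, we have

$$\|\zeta\|,\ \|e\|,\ \|\omega\|\le C,\qquad \|e\|_\infty,\ \|\omega\|_\infty\le C\varepsilon.$$

If also $\|\zeta\|_\infty\le\varepsilon^{1/4}$, then

$$|f_i|,\ |r_i|,\ |y_i|\le C\varepsilon^{1/4},\qquad \varphi,\ |h|\le C\varepsilon^{1/2}. \tag{27}$$

In that case Lemma 2 applies for large $n$.

**Step 2: finite time.** Fix $T$. The increments of $Z$ are

$$a_j^+-a_j=-\frac\gamma{a_j}\sum_{i\in B}r_if_i,\qquad s^+-s=-\gamma\xi\sum_{i\in B}r_iy_i,$$

$$\rho^+-\rho=-2\gamma\sum_{i\in B}r_if_i+\gamma^2\xi^2\Big\|\sum_{i\in B}r_ix_i\Big\|^2.$$

The last squared norm is $(1+O(\varepsilon))\sum_{i\in B}r_i^2$. By (25), the inner products $\langle r,f\rangle$, $\langle r,y\rangle$, $\langle r,r\rangle$ equal $\xi\chi$, $\xi s-1$, $E$, respectively, up to $O(\varepsilon)$.

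Each index is sampled with probability $b/n$. So the conditional mean increment is $\eta/n$ times the vector field (12), with error $O(\varepsilon/n)$. Under (27), we also have

$$\|Z^+-Z\|^2\le C\varepsilon^{1/2}\sum_{i\in B}r_i^2,$$

whose conditional mean is $O(\varepsilon^{1/2}/n)$.

Let $t'$ be the first time at which $Z(t)$ differs from the ODE solution at time $\eta t/n$ by more than a fixed small radius. Let $t''$ be the first time at which $\|\zeta\|_\infty>\varepsilon^{1/4}$. By Lemma 4, the approximation error up to time $\min(t'',Tn/\eta)$ tends to zero in probability.

Before $t'$, (26) and $\|\omega\|_4^4\le\|\omega\|_\infty^2\|\omega\|^2\le C\varepsilon^2$ give

$$\mathbb E_t\big[\|\zeta^+\|_4^4+\varepsilon^2\big]\le(1+C/n)\big(\|\zeta\|_4^4+\varepsilon^2\big).$$

The maximal inequality for nonnegative supermartingales yields

$$\Pr\big(t''\le\min(t',Tn/\eta)\big)\le e^{CT/\eta}\varepsilon.$$

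Together, these two facts show that both $t'$ and $t''$ exceed $Tn/\eta$ with probability tending to one. So there are events of probability tending to one on which, at time $t_0=\lfloor Tn/\eta\rfloor$, we have $\|\zeta\|_\infty\le\varepsilon^{1/4}$ and $Z$ is within a deterministic $o(1)$ of the ODE solution at time $T$.

**Step 3: infinite time.** Let $Z^*$ be the ODE limit and $\mu=\Xi(\gamma)$. Since $0<\gamma\mu^2<2$, there is $\iota\in(0,1)$ such that, on every sufficiently small closed ball $U$ about $Z^*$, the scalars are positive and

$$\iota\le\gamma\xi^2\le2-\iota,\qquad \gamma\mu\xi\le2-\iota.$$

By (13), $H_\mu$ is a continuous function of $Z$. On the set

$$K=\{Z:\ a_j>0,\ \Delta_j=\alpha_j^2-\alpha_1^2,\ \rho\ge s^2\}$$

it satisfies

$$H_\mu(Z)-H_\mu(Z^*)=\int_{a^*}^az(\psi(z)-\mu)\,dz+\frac\mu2\Big(\big(s-\mu^{-1}\big)^2+\rho-s^2\Big),$$

where $\psi(a^*)=\mu$. This is positive except at $Z^*$. It is therefore at least some $3c>0$ on the compact set $K\cap\partial U$.

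Choose $T$ so that the ODE solution at time $T$ lies in the interior of $U$ and has $H_\mu<H_\mu(Z^*)+c$. Work on the events from Step 2, with $n$ large.

From $t_0$ until the first exit from $U$, (26) gives $|\zeta_i^+|\le(1-\iota)|\zeta_i|+C\varepsilon$ for $i\in B$. So the bound $\|\zeta\|_\infty\le\varepsilon^{1/4}$ persists, and with it (27). Since $\eta\beta\le\gamma(1+\varepsilon)$, Lemma 2 gives

$$H_\mu^+-H_\mu\le-\frac\iota4\eta\xi\ell$$

for every batch. Each step moves $Z$ by $O(\varepsilon^{1/2})$, and $H_\mu$ is bounded near $U$. Hence $\sum\ell\le C$ over this period, whatever its length. By Lemma 2, the total change of each $\Delta_j$ is at most

$$\sum\frac{h^2}{a^2}\le C\sum\ell\varphi=O(\varepsilon^{1/2}).$$

Also $\rho\ge s^2/\|\theta^*\|^2$ with $\|\theta^*\|\to1$.

By compactness, a first exit point would therefore lie within $o(1)$ of $K\cap\partial U$. It would have $H_\mu\ge H_\mu(Z^*)+2c$, contradicting the decrease of $H_\mu$. So $Z$ stays in $U$ forever.

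Lemma 3 now gives convergence to an interpolator, almost surely on these events. Since $U$ can be arbitrarily small, $\xi_\infty\to\Xi(\gamma)$ in probability. Finally, $0<\Xi(\gamma)<\Xi(0)$ implies $0<\xi_\infty<\xi_{\rm GF}$ with probability tending to one, and Step 4 of A.3 gives (9). ∎
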